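# Goal Achievement in Unobserved Domains with Undoable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the ability to undo actions can replace the ability to see their effects. An agent acts in an unknown STRIPS domain, has no reset, and perceives only the goal fluents and whether each action succeeded. Suppose that every action has at most $t$ undo plans of length at most $c$, one of which restores the previous state. The agent knows neither these plans nor which one works in which state. We show that it can reach the goal in $r^5N^{O(tc^2m)}$ actions, where $N$ counts actions and fluents, $m$ bounds precondition size, and $r$ bounds the distance to the goal. For each fixed $c$, the exponent $\Theta(tm)$ is optimal. For $t\ge2$ and fixed $m\ge 3$, polynomially many actions suffice if and only if both $t$ and $c$ are bounded. In particular, $2^{\Omega(\sqrt N)}$ actions can be necessary even when every transition is undone by a single action.

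## 1 Introduction

An agent that operates an unfamiliar system often changes things that it cannot see. For example, it may press a button that turns on a hidden option, and notice only much later, when another request is refused. Such systems are often forgiving, in that whatever was done can be taken back. However, the way to take it back depends on the hidden state. If the option was off, the agent must clear it. If it was already on, the agent must do nothing.

Chang and Amir (2006) study goal achievement in STRIPS domains whose effects are unknown. When only action outcomes and goal fluents are observed, their guarantee is finite termination. Their bound on the number of actions assumes that *every* fluent is observed once every $k$ steps, and it is exponential in $k$. They remark that a useful bound seems to need either stronger observations or some further assumption.

This paper asks whether undoability is such an assumption. The answer depends on a quantity that does not appear to have been studied in exploration: *the number of different undo plans that one action needs*. With boundedly many short undo plans, polynomially many actions suffice, even if no fluent outside the goal is ever observed. Yet an undirected state graph, in which every transition has a one-step inverse, can hide the goal behind a combination lock.

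The upper bound rests on three steps. First, we track the *set* of values that hidden fluents can take without visible consequence. Suitable statistics of this set add up along a plan, although the values themselves do not. Second, linear algebra turns this additivity into a small set of experiments that certifies exponentially many predictions. Third, because STRIPS effects overwrite, the agent can start all these experiments from one state without knowing what that state is.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states its guarantees, and Section 5 gives the lower bounds. Our results count executed actions; the algorithm is not computationally efficient.

## 2 Problem definition

A domain has the following components.

- $\mathcal P$ is a finite set of fluents. A *state* assigns a truth value to each fluent.
- $\mathcal A$ is a finite set of actions. We write $N=|\mathcal A|+|\mathcal P|\ge2$.
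- An *action model* gives each action a precondition, which is a conjunction of literals, and an unconditional effect, which writes fixed values to some fluents.
- The goal $G$ is a conjunction of literals.

An action succeeds exactly when its precondition holds. A failed action leaves the state unchanged. The agent knows $\mathcal P$, $\mathcal A$ and $G$. It observes whether each action succeeded, and the current values of the fluents in $G$.

We call actions *letters* and action sequences *words*, and write $\varepsilon$ for the empty word. A word *touches* a fluent if one of its letters writes to it. We write $s\cdot w$ for the result of applying the effects of $w$ to $s$ in order, ignoring preconditions. The same notation applies to assignments to a subset of $\mathcal P$.

A *world* is a state together with an action model. A word is *executable* in a world if all its letters succeed in turn.

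**Definition 2.1.** A world is *$(t,c)$-undoable* if every action $a$ has a set $U(a)$ of at most $t$ words, each of length at most $c$, with the following property. In every reachable state $s$ where $a$ succeeds, there is $u\in U(a)$ such that $au$ is executable from $s$ and $s\cdot au=s$.

**Example 2.2.** In the door domain of Chang and Amir, an unknown one of three keys makes $\mathsf{locked}$ false. Add an action $\mathsf{lock}$ that makes it true. The right key is undone by $\mathsf{lock}$ or by $\varepsilon$, depending on the previous state. Likewise, $\mathsf{lock}$ is undone by the right key or by $\varepsilon$. The domain is $(2,1)$-undoable, and it is not $(1,c)$-undoable for any $c$. □

When $t=1$, every occurrence of an action changes each fluent by the same amount. The state is then an affine function of action counts, as in the state equation of a Petri net (Murata 1989). This fails for $t=2$, where the order of two actions can decide the state. Our main concern is $t\ge2$.

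### 2.1 Representing Goal Observations

For each literal of $G$, add a *probe* action with that literal as precondition and with no effects. A probe is undone by $\varepsilon$, and the agent simulates it by looking at the goal fluents. From now on words may contain probes, so there are at most $N$ letters. If $\gamma$ lists all the probes, then $w$ achieves the goal exactly when $w\gamma$ is executable.

## 3 Testing and Execution Algorithm

The algorithm is given integers $t,c,m,r\ge1$ for which the following holds.

**Condition 3.1.** The actual world meets these criteria:

1. It is $(t,c)$-undoable.
2. Every precondition has at most $m$ literals.
3. From every reachable state, some plan of length at most $r$ achieves the goal.

The initial state, the effects, the preconditions and the sets $U(a)$ may all be unknown.

The agent keeps a *transition belief state* $\phi$, a list of the worlds consistent with its observations. After each action it discards the worlds that predicted the wrong outcome and progresses the others. Worlds that become identical are kept as separate copies. Let $\delta=1/(4N^{c+1})$. The horizon $H$ is fixed in Section 4.

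---

**Algorithm 1** TEST-AND-EXECUTE$(t,c,m,r)$

1. Let $\phi$ list all worlds satisfying parts 1 and 2 of Condition 3.1.
2. Let $B$ be the set of words executable in more than half of $\phi$.
3. If some word of length at most $H$ is executable in a fraction of $\phi$ that lies in $[\delta,1-\delta]$, run it until it ends or fails, and go to step 2.
4. Run the audit of $B$ (Section 3.2). At the first outcome that $B$ mispredicts, stop and go to step 2.
5. Choose $w$ with $|w|\le r$ and $w\gamma\in B$, and execute it.

---

### 3.1 Retracting Actions by Consensus

The language $B$ contains $\varepsilon$ and is closed under prefixes. It need not be the language of any world, but it inherits a form of undoability.

**Definition 3.2.** A prefix-closed language $B\ni\varepsilon$ is *retractable up to $H$* if, for every word $p$ and letter $a$ with $pa\in B$ and $|pa|\le H$, there is a word $b(pa)$ of length at most $c$ such that

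$$pa\,b(pa)\,z\in B\iff pz\in B\qquad\text{whenever }|pa\,b(pa)\,z|\le H. \tag{3.1}$$

**Lemma 3.3.** *Whenever step 4 is reached, $B$ is retractable up to $H$.*

*Proof.* On each word of length at most $H$, less than a $\delta$ fraction of $\phi$ disagrees with $B$. So more than $3/4$ of the worlds execute $pa$. There are at most $N^{c+1}$ words of length at most $c$. Hence one such word $b$ undoes this occurrence of $a$ in more than a $3\delta$ fraction of $\phi$. Given $z$, less than a $2\delta$ fraction disagrees with $B$ on $pz$ or on $pabz$. Some world in which $b$ undoes $a$ therefore agrees with $B$ on both, which gives (3.1). □

The word $b(pa)$ only appears to undo $a$. In the actual world it may leave hidden fluents changed.

### 3.2 Running Experiments without Resets

Theorem 4.1 below associates with $B$ a finite set $X(B)$ of test words. For $x\in X(B)$, let $a_1\cdots a_n$ be its longest prefix in $B$. The *trip* for $x$ is

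$$a_1\cdots a_n\;b(a_1\cdots a_n)\;b(a_1\cdots a_{n-1})\cdots b(a_1).$$

Let $R$ be a concatenation of at most $N$ trips that contains every letter occurring in any trip.

The *audit* first runs $R$. Then, for each $x\in X(B)$, it runs the trip for $x$ followed by $R$. If $x\notin B$, it also attempts the next letter of $x$ immediately after $a_n$, expecting it to fail. As long as outcomes are as expected, $R$ overwrites every fluent that a trip can change, so it serves as an exact reset.

## 4 Correctness and Complexity of the Algorithm

### 4.1 Small Test Sets

A world *agrees* with $B$ on a word $x$ if $x$ is executable in it exactly when $x\in B$. Our main technical result is that agreement on a few words forces agreement on all short words. The constants in all exponents are absolute.

**Theorem 4.1.** *For all $t,c,m,h\ge1$ and $N\ge2$, there are numbers $\xi\le h^3N^{O(tc^2m)}$ and $\ell\le h^2N^{O(c^2m)}$ with the following property. From any $B$ that is retractable up to $\ell$, one can construct a set $X(B)$ of at most $\xi$ words, each of length at most $\ell$. Every $(t,c)$-undoable world with preconditions of at most $m$ literals that agrees with $B$ on $X(B)$ agrees with $B$ on all words of length at most $h$.*

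*Proof.* Deferred to Section 8.1. □

The proof attaches to each node $v$ of a tree of plans a set $F_v$ of possible values for the fluents of one precondition. Restrict $F_v$ to a subset $J$ of these fluents and cross one edge of the tree. Undoability leaves three possibilities. The set is unchanged, or it is a Cartesian product on both sides, or it is determined on both sides by a few facts about nearby undo plans.

Cumulants vanish on products, so in all three cases the change in the cumulant for $J$ is determined locally. Membership in $F_v$ is therefore a polynomial of degree at most $m$ in counts of local events, and it suffices to test a spanning set.

### 4.2 Number of Actions

Take $h=r+|\mathcal P|$ in Theorem 4.1, and set $H=2(\xi+1)(N+1)(c+1)\ell$.

**Theorem 4.2.** *Under Condition 3.1, Algorithm 1 achieves the goal after at most $r^5N^{O(tc^2m)}$ actions. On reaching step 5, it knows exactly which words of length at most $h$ are executable from its current state.*

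*Proof.* Deferred to Section 8.2. □

## 5 Lower Bounds

The following bounds hold even for randomized agents that know the initial state and all preconditions. They concern the number of actions needed to succeed with probability at least $1/2$ in every world of the class.

**Theorem 5.1.** *The following hold for all sufficiently large $N$.*

1. *For fixed $t\ge2$, $c\ge1$ and $m\ge3$, worlds meeting Condition 3.1 with $r=O((t+c)m)$ require*
$$\Omega\big(N^{(m-1)\max(t/2,\ \lfloor c/2\rfloor)}\big)$$
*actions.*
2. *With $c=1$, $m=3$ and $t$ unrestricted, $2^{\Omega(\sqrt N)}$ actions are required, even for $r=O(\sqrt N)$.*
3. *With $t=2$, $m=2$ and $c$ unrestricted, $2^{\Omega(N)}$ actions are required, even for $r=O(N)$.*

*Proof.* Deferred to Section 8.3. □

Part 3 uses the classical combination lock (Moore 1956), in which a wrong move silently clears a flag. Adding one-step undo actions to that lock breaks it, since they let the agent restore the flag next to the exit. Part 2 needs a different construction. There, the agent can carry the flag past a mistake only if another mistake lies ahead. This is enough to undo every move, yet the last mistake always clears the flag.

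**Corollary 5.2.** *Fix $m\ge3$, $t\in\{2,3,\dots,\infty\}$ and $c\in\{1,2,\dots,\infty\}$. The goal can always be achieved in a number of actions polynomial in $N$ and $r$ if and only if $t$ and $c$ are both finite. For each fixed finite $c$, the optimal exponent of $N$ is $\Theta(tm)$.*

## 6 Related Work

The closest work is (Chang & Amir 2006), from which we take the problem and the transition belief state. Amir and Chang (2008) develop the associated filtering algorithms, which process a given execution and do not choose the actions. Other exploring learners of action models, such as (Walsh & Littman 2008) and (Lamanna *et al.* 2021), observe the state.

Several systems learn from action traces alone. SIFT (Gösgens, Jansen, & Geffner 2025) has soundness and completeness guarantees for *well-formed* domains, in which every effect changes its fluent. Its extensions keep this assumption (Gösgens, Jansen, & Geffner 2026), which excludes Example 2.2. Núñez-Molina, Gómez, and Geffner (2025) train transformers on traces of propositional STRIPS domains, and use auxiliary actions like our probes. These works learn from supplied traces, whereas we bound the actions needed to gather the evidence.

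Undoability has been studied as a property of a known model. Hoffmann (2005) classifies benchmarks by whether their state spaces are undirected. Daum *et al.* (2016) compute state-dependent undo plans by contingent planning. The uniform reversibility of Chrpa, Faber, and Morak (2021), restricted to reachable states, is our case $t=1$.

Guarantees for partially observable reinforcement learning typically assume that a short window of observations reveals the latent state or its distribution (Efroni *et al.* 2022; Liu *et al.* 2022). Here a fluent may have no visible consequence for many steps, and there may be exponentially many states. Rivest and Schapire (1993) learn automata without resets. Their general algorithm needs counterexamples and is polynomial in the number of states.

We borrow several tools. The passage from small test sets to a learner by majority vote follows Hegedüs (1995) and Hellerstein *et al.* (1996). Separating suffixes come from conformance testing (Chow 1978). Checking a linear identity on a spanning set of words is standard for weighted automata (Tzeng 1992). The vanishing of cumulants on products is classical (Speed 1983). To our knowledge, the additive invariant for state-dependent undoing, the resulting test sets, and the undirected lock are new.

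## 7 Conclusion

Undoability can replace observation when each action has a few short undo plans. For $t\ge2$, neither "few" nor "short" can be dropped, and for fixed $c$ we have determined the exponent up to a constant factor.

Two questions remain. The exponent lies between $\Omega((t+c)m)$ and $O(tc^2m)$, so its dependence on $c$ is open. Also, Algorithm 1 enumerates worlds and words. We do not know whether a similar action bound can be met with polynomially many calls to a SAT solver.

## 8 Appendix

### 8.1 Proof of Theorem 4.1

We first construct $X(B)$, using $B$ alone. We then analyze an arbitrary world that passes the tests.

**Stable words.** Write $p\equiv_d p'$ if $pz\in B\iff p'z\in B$ for all $z$ with $|z|\le d$. This is an equivalence relation, and

$$p\equiv_d p'\ \text{ and }\ |x|\le d\quad\Longrightarrow\quad px\equiv_{d-|x|}p'x. \tag{8.1}$$

Set

$$K=8c^2m,\qquad \Delta=6hNc+(m+2)K,\qquad Z=(h+1)N^{2K+2},\qquad \ell=h+K+(Z+1)\Delta .$$

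The *$d$-view* at $v\in B$ is the set of pairs $(x,x')$ of words of length at most $K$ such that $vx\in B$ and $vx\equiv_d vx'$. Let $B_d$ consist of the words $w\in B$ of length at most $h$ such that the $d$-view equals the $(d+\Delta)$-view at every prefix of $w$. The set $B_d$ is prefix-closed.

Views shrink as $d$ grows, and the views along one word have at most $Z$ pairs in total. Hence every word of $B$ of length at most $h$ lies in $B_d$ for some $d\in\{0,\Delta,\dots,Z\Delta\}$. We construct a set $X_d$ for each such $d$ with $B_d\ne\emptyset$, and let $X(B)$ be their union.

Fix $d$. Write $x\sim_v x'$ when $(x,x')$ is in the $d$-view at $v$. A *loop* at $v$ is a word $\lambda$ with $\lambda\sim_v\varepsilon$.

**Features.** A *pattern of size $j\ge1$* consists of:

- a letter $a$ and a word $b$ of length at most $c$;
- a set $C$ of at most $4cj$ nonempty words, closed under nonempty prefixes;
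- for each $xe\in C$, where $e$ is a letter, at most $t$ words $u$ of length at most $c$, each marked *yes* or *no*.

A word $va'\in B_d$ *matches* the pattern if $a'=a$, $b(va')=b$, and each listed $u$ is marked *yes* exactly when $xeu\sim_v x$. For $w\in B_d$, let $n_\theta(w)$ count the nonempty prefixes of $w$ that match the pattern $\theta$.

Let $\psi(w)$ be the real vector of all products $n_{\theta_1}(w)\cdots n_{\theta_i}(w)$ in which the sizes of the patterns sum to at most $m$. It includes the empty product $1$.

By listing $C$ depth first with brackets, a pattern of size $j$ can be written with $O(tc^2j)$ symbols from an alphabet of size $N+O(1)$. So $\psi$ has dimension $N^{O(tc^2m)}$.

**The tree.** For each letter $a$, make two selections.

1. Among the words $wa\in B_d$, select some whose vectors $\psi(w)\otimes\psi(wa)$ form a basis for the span of all such vectors.
2. Among the words $w\in B_d$ with $wa\notin B$, select some whose vectors $\psi(w)$ form a basis for the span of all such vectors.

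Let $T\subseteq B_d$ consist of $\varepsilon$ and all prefixes of selected words. Then $|T|\le hN^{O(tc^2m)}$.

Make $T$ a graph. For each $va\in T$ there are two opposite *tree arcs*: one from $v$ to $va$ labelled $a$, and one from $va$ to $v$ labelled $b(va)$. Every loop at $v$ labels a further arc from $v$ to itself. An arc from $v$ to $v'$ with label $x$ satisfies $vx\equiv_{d+\Delta}v'$. For backward arcs this follows from (3.1), and for loops from $v\in B_d$.

Walks in this graph start at $\varepsilon$. We use the same symbol for a walk and its concatenated label.

**Test walks.** Fix a closed walk $W$ of at most $2hN$ tree arcs that contains every letter occurring on a tree arc. One excursion from the root per letter suffices. For $v\in T$, let $W_v=g_1\cdots g_n$ be $W$ followed by the tree path to $v$. Here the $g_i$ are arcs and $n\le3hN$. Let $\bar g_i$ be the arc opposite to $g_i$.

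Call an index $i$ *final* if some letter occurs in $g_i\bar g_i$ and in no $g_j\bar g_j$ with $j>i$. At most $N$ indices are final.

- A *normal walk* to $v$ is obtained from $W_v$ by choosing at most $m$ final indices $i$ and inserting after each such $g_i$ one loop of length at most $(c+1)^2$.
- A *test walk* begins with an empty or normal walk and continues with at most one arc, reaching some node $v$. It then follows $\bar g_n\cdots\bar g_{i+1}$ for some $0\le i\le n$, where $W_v=g_1\cdots g_n$.

There are at most $h^2N^{O(tc^2m)}$ test walks, each with a label of length at most $\Delta-K$. Applying (8.1) arc by arc, a test walk $q$ ending at a node $v$ satisfies $q\equiv_{d+K}v$. Therefore

$$qx\equiv_d vx\qquad\text{whenever }|x|\le K. \tag{8.2}$$

For each test walk $q$, ending at $v$, put into $X_d$ all words $qx$ with $|x|\le K$. In addition, for each pair $x,x'$ of length at most $K$ with $vx\not\equiv_d vx'$, choose a separating suffix $z$ with $|z|\le d$, and put $qxz$ and $qx'z$ into $X_d$. All these words have length at most $\ell$. Summing over the $Z+1$ values of $d$ gives the bound on $\xi$.

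**A world that passes the tests.** Fix a world as in the theorem that agrees with $B$ on $X(B)$. Let $s$ be its state, and fix its sets $U(a)$. Let $q$ be a test walk ending at $v$, and let $|x|,|x'|\le K$. By (8.2):

- **(V1)** $qx$ is executable if and only if $vx\in B$.
- **(V2)** If $qx$ and $qx'$ are executable and $s\cdot qx=s\cdot qx'$, then $x\sim_v x'$.

Indeed, if (V2) failed, exactly one of the tests $qxz$ and $qx'z$ would be in $B$, while the world would treat them alike.

Call a fluent *idle* if no tree arc touches it. Call a word $x$ *clean* if $s\cdot x$ agrees with $s$ on all idle fluents. Labels of tree arcs are clean, and so are concatenations of clean words. If $q$ is clean and $s\cdot q\lambda=s\cdot q$, then $\lambda$ is clean.

Fix a letter $a_0$. Let $S$ be the set of fluents in its precondition, so $|S|\le m$. For $v\in T$ define

$$F_v=\{(s\cdot q)|_S:\ q\text{ is a clean normal walk to }v\}.$$

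This set is nonempty, since $W_v$ is such a walk.

**Lemma 8.1.** *We have $s|_S\in F_\varepsilon$. If an arc from $v$ to $v'$ has a clean label $x$, then $F_v\cdot x\subseteq F_{v'}$.*

*Proof.* Let $q$ be either the empty walk or a clean normal walk followed by an arc with a clean label. Let $v'$ be its endpoint and let $y=(s\cdot q)|_S$. We must show that $y\in F_{v'}$.

Write $W_{v'}=g_1\cdots g_n$, and let $v_i$ be the endpoint of $g_i$. Then $q_i=q\,\bar g_n\cdots\bar g_{i+1}$ is a clean test walk to $v_i$. The word $\bar g_ig_i$ has length at most $c+1$, and $v_i\bar g_ig_i\in B$. By (V1), it is executable after $q_i$.

Follow it by true undo plans for its letters, in reverse order. This gives a word $\lambda_i$ of length at most $(c+1)^2$ that is executable after $q_i$ and satisfies $s\cdot q_i\lambda_i=s\cdot q_i$. It is clean, and by (V2) it is a loop at $v_i$. Wherever $\lambda_i$ is applied, it leaves each fluent that it touches with the value that fluent has in $s\cdot q_i$.

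For each non-idle $f\in S$, let $i(f)$ be the last index such that $g_i\bar g_i$ touches $f$. This index exists by the choice of $W$, and it is final. For all $i\ge i(f)$ we have $(s\cdot q_i)(f)=y(f)$.

Insert $\lambda_i$ after $g_i$ for each index $i$ of the form $i(f)$. The result is a clean normal walk to $v'$. Along it, $\lambda_{i(f)}$ gives $f$ the value $y(f)$. Later tree arcs do not touch $f$, and later inserted loops leave it at $y(f)$. The idle fluents of $S$ also end with their values in $y$, because both walks are clean. □

**Lemma 8.2.** *Fix a nonempty $J\subseteq S$. One can assign to each $va\in T$ a pattern $\theta(va)$ of size $|J|$ such that the words of $T$ matching $\theta(va)$ are exactly those assigned $\theta(va)$. Each assigned pattern is of one of three kinds:*

1. *For all $va$ assigned to it, $F_v|_J=F_{va}|_J$.*
2. *There is $\emptyset\ne E\subsetneq J$ such that, for all $va$ assigned to it, each of $F_v|_J$ and $F_{va}|_J$ is the product of its projections to $E$ and $J\setminus E$.*
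3. *The pair $(F_v|_J,\,F_{va}|_J)$ is the same for all $va$ assigned to it.*

*Proof.* Let $b=b(va)$. Start with $C$ equal to the set of nonempty prefixes of $aba$. Call $u\in U(e)$ *available* at $xe\in C$ if $xeu\sim_v x$. Let $E$ be the set of fluents in $J$ touched by words of $C$.

While some $u$ available at some $xe\in C$ touches a fluent of $J\setminus E$, take the first such pair in a fixed order, add the nonempty prefixes of $xeu$ to $C$, and update $E$. Each round enlarges $E$ and adds at most $c$ words. So at the end $|C|\le c+2+c|J|\le4c|J|$. Also $vx\in B$ for every $x\in C$.

Let $\theta(va)$ record $a$, $b$, the final $C$, and the availability of each $u\in U(e)$ at each $xe\in C$. The procedure is deterministic and consults only these data. Hence any word matching $\theta(va)$ is assigned the same pattern.

Form a graph on $C\cup\{\varepsilon\}$. For each $xe\in C$ it has an arc from $x$ to $xe$ labelled $e$, and an arc back labelled $u$ for each available $u$. For $p\in\{\varepsilon,a\}$, a *tour* at $p$ is a clean word of length at most $K$ that labels a closed walk at $p$. In the fixed world, the set of tours depends only on the pattern. By the stopping rule, no tour touches $J\setminus E$.

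Since $v\in B_d$, an arc from $x$ to $x'$ labelled $z$ satisfies $vxz\equiv_{d+\Delta}vx'$. By (8.1), each tour at $p$ is therefore a loop at $vp$. By Lemma 8.1, $F_{vp}$ is closed under tours at $p$.

*Claim: for each $y\in F_{vp}$, some tour at $p$ touches all of $E$ and leaves $E$ with the values $y|_E$.*

Take a clean normal walk $q$ to $vp$ that yields $y$. From the state $s\cdot q$, traverse depth first the part of $C$ below $p$. Descend by letters, and ascend by true undo plans from the sets $U(e)$. Whenever the traversal is at $px$, the state is $s\cdot qx$. So each descent succeeds, by (V1). If $u$ is used to ascend from $pxe$, then (V2) gives $xeu\sim_{vp}x$. This means $pxeu\sim_v px$, so $u$ is available.

The traversal has length at most $(c+1)|C|\le K$. It restores $s\cdot q$, so it is clean and is a tour. It contains every letter occurring in $C$. For $p=a$, this is because all words of $C$ begin with $a$ and $aba\in C$. Thus it touches all of $E$ and leaves the values $y|_E$, which proves the claim.

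There are now three cases, and the pattern determines which one applies.

- If $E=\emptyset$, neither $a$ nor $b$ touches $J$. Lemma 8.1 for the two tree arcs gives kind 1.
- If $\emptyset\ne E\ne J$, take $y,y'\in F_{vp}$ and apply the tour for $y$ to $y'$. The result lies in $F_{vp}$, agrees with $y$ on $E$, and agrees with $y'$ on $J\setminus E$. This gives kind 2.
- If $E=J$, then $F_{vp}|_J$ is exactly the set of assignments written by tours at $p$ that touch all of $J$. One inclusion is the claim. The other holds because $F_{vp}$ is nonempty and closed under tours. This gives kind 3. □

**Lemma 8.3.** *For each assignment $y$ to $S$, there is a linear form $\Lambda_y$ such that $\Lambda_y(\psi(v))=\mathbf 1[y\in F_v]$ for all $v\in T$.*

*Proof.* Put $\chi_J(v)=\mathbf 1[\,y|_J\in F_v|_J\,]$. For nonempty $J\subseteq S$, define the cumulant $\kappa_J(v)$ recursively by

$$\chi_J(v)=\sum_{\pi\text{ a partition of }J}\ \prod_{I\in\pi}\kappa_I(v). \tag{8.3}$$

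It depends only on $F_v|_J$.

Suppose that $F_v|_J$ is a product over $E$ and $J\setminus E$, both nonempty. Call $I\subseteq J$ *mixed* if it meets both. For mixed $I$ we have $\chi_I=\chi_{I\cap E}\,\chi_{I\setminus E}$. The right side is the sum in (8.3) over the partitions of $I$ with no mixed block. So the partitions with a mixed block contribute zero in total. By induction on $|I|$, this gives $\kappa_I(v)=0$ for every mixed $I$, and in particular $\kappa_J(v)=0$.

By Lemma 8.2, the difference $\kappa_J(va)-\kappa_J(v)$ is thus zero for kinds 1 and 2, and is determined by the pattern for kind 3. Summing along the path to $v$ gives

$$\kappa_J(v)=\kappa_J(\varepsilon)+\sum_{\theta\text{ of size }|J|}\alpha_{J,\theta}\,n_\theta(v),$$

with coefficients independent of $v$. Substitute this into (8.3) with $J=S$. In every resulting product, the sizes of the patterns sum to at most $|S|\le m$. So $\chi_S(v)$ is linear in $\psi(v)$. If $S=\emptyset$, it is the constant coordinate. □

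**From the tree to all short words.** For every $w\in B_d$, define $\Phi_y(w)=\Lambda_y(\psi(w))$. We claim that:

- **(I1)** $\Phi_y(w)\,\big(1-\Phi_{y\cdot a}(wa)\big)=0$ whenever $wa\in B_d$.
- **(I2)** $\Phi_y(w)=0$ whenever $wa_0\in B_d$ and $y$ violates the precondition of $a_0$.
- **(I3)** $\Phi_y(w)=0$ whenever $w\in B_d$, $wa_0\notin B$ and $y$ satisfies that precondition.

On $T$, the function $\Phi_y$ is the indicator in Lemma 8.3. So for the selected words, (I1) follows from Lemma 8.1, while (I2) and (I3) follow from (V1) with $x=a_0$.

For fixed $y$ and a fixed last letter $a$, the left sides of (I1) and (I2) are linear in $\psi(w)\otimes\psi(wa)$, because $\psi$ has a constant coordinate. The left side of (I3) is linear in $\psi(w)$. The selected vectors span, so all three identities hold as claimed.

Now $\Phi_{s|_S}(\varepsilon)=1$ by Lemma 8.1. Induction using (I1) gives $\Phi_{(s\cdot w)|_S}(w)=1$ for all $w\in B_d$. By (I2), if $wa_0\in B_d$, then $s\cdot w$ satisfies the precondition of $a_0$. By (I3), if $w\in B_d$ and $wa_0\notin B$, then it does not.

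These conclusions hold for every $a_0$ and every $d$, and the sets $B_d$ cover the words of $B$ of length at most $h$. By induction on length, the world agrees with $B$ on all words of length at most $h$. □

### 8.2 Proof of Theorem 4.2

Suppose that step 4 is reached. By Lemma 3.3 and $H\ge\ell$, the set $X(B)$ is defined. Each trip has length at most $(c+1)\ell$, so the audit makes at most $H$ attempts.

Applying (3.1) repeatedly, from the middle of a trip $e$ outward, gives $ez\in B\iff z\in B$ whenever $|ez|\le H$. Hence $B$ predicts that every letter of every trip in the audit succeeds, and that every inserted attempt fails.

If a prediction is wrong, consider the word formed by the earlier successful letters of the audit followed by the mispredicted attempt. It has length at most $H$, and every surviving world disagrees with $B$ on it. So less than a $\delta$ fraction of $\phi$ survives. An execution of step 3 removes at least a $\delta$ fraction, whatever its outcome.

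Initially $|\phi|\le2^N9^{N^2}$, and the actual world is never removed. So there are $O(N^2/\delta)$ returns to step 2, each costing at most $H$ actions. Since $H\le(r+N)^5N^{O(tc^2m)}$, the stated bound follows.

Finally, suppose that an audit ends with all predictions correct. A fluent touched by $R$ has the same value after each copy of $R$. Any other fluent is touched by no successful action of the audit. Thus all copies of $R$ end in the same state $s'$, which is now the current state.

The audit has shown that the actual world, started from $s'$, agrees with $B$ on $X(B)$. This world is $(t,c)$-undoable, because $s'$ is reachable. By Theorem 4.1, it agrees with $B$ on all words of length at most $h=r+|\mathcal P|$. By part 3 of Condition 3.1, the word required in step 5 exists, and any such word achieves the goal. □

### 8.3 Proof of Theorem 5.1

Both constructions use a corridor with positions $0,\dots,\mu L$, one fluent per position. *Step* $i$ joins positions $i-1$ and $i$. The steps form $\mu$ consecutive *segments* of $L$ steps each, and each segment has a hidden fluent called its *flag*. The effects depend on a secret $\sigma\in\{1,\dots,n\}^{\mu L}$.

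At the entrance of each segment, two actions set and clear its flag. Two *exit actions* set and clear the goal fluent $\mathsf{done}$. Each exit action requires that the agent be at position $\mu L$ with all $\mu$ flags true. Every one of these actions is undone by its partner or by $\varepsilon$. Initially the agent is at position $0$, and $\mathsf{done}$ and all flags are false.

**The classical lock.** For $1\le v\le n$, the action $\mathsf{fwd}_{i,v}$ crosses step $i$ forward, and clears the segment's flag if $v\ne\sigma_i$. The action $\mathsf{back}_i$ crosses step $i$ backward and does nothing else.

The action $\mathsf{back}_i$ is undone by $\mathsf{fwd}_{i,\sigma_i}$. A forward move that did not change the flag is undone by $\mathsf{back}_i$. One that did is undone by returning to the segment's entrance, setting the flag, and advancing to position $i-1$ by correct moves. So this world is $(2,2L)$-undoable. Its preconditions have at most $\mu+1$ literals, and $N=O(\mu Ln)$.

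**The undirected lock.** Give each step $i$ a dial $x_i\in\{1,\dots,n\}$, with one fluent per value, initially set to $1$. At position $0$, any dial can be turned from any value to any other. A turn requires the old value and is undone by the opposite turn. Call step $i$ *wrong* if $x_i\ne\sigma_i$.

The following actions cross step $i$. Each requires the appropriate position and $x_i=v$. If $v=\sigma_i$, none of them touches a flag. If $v\ne\sigma_i$, they act on the segment's flag as shown.

| Action | Extra precondition | Flag becomes |
|---|---|---|
| $\mathsf{back}^+_{i,v}$ | none | true |
| $\mathsf{back}^-_{i,v}$ | none | false |
| $\mathsf{fwd}_{i,v}$ | none | false |
| $\mathsf{fwd}_{i,v,j,v'}$, for $j>i$ in the same segment | $x_j\ne v'$ | true if $v'=\sigma_j$, otherwise false |

Preconditions have at most $\max(3,\mu+1)$ literals and do not depend on $\sigma$. The size is $N=O(\mu L^2n^2)$.

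Every reachable state satisfies the following invariant:

> If a segment has a true flag and a wrong step, then it has a wrong step ahead of the agent.

It holds automatically at or before the segment's entrance. This covers the initial state, the dial turns, and the action that sets the flag there. Crossing a correct step, or a step of another segment, changes neither this flag nor this segment's set of wrong steps ahead. Crossing a wrong step backward puts that step ahead. Crossing a wrong step forward leaves the flag true only through some $\mathsf{fwd}_{i,v,j,\sigma_j}$, whose precondition says that the later step $j$ is wrong.

A move across a correct step is undone by $\mathsf{back}^-_{i,v}$ or $\mathsf{fwd}_{i,v}$, according to its direction. A forward move across a wrong step is undone by one of $\mathsf{back}^\pm_{i,v}$.

Now consider a backward move across a wrong step $i$. If the flag was false before the move, $\mathsf{fwd}_{i,v}$ undoes it. If the flag was true, the invariant supplies a wrong step $j>i$ in the segment, and $\mathsf{fwd}_{i,v,j,\sigma_j}$ undoes it. These are at most $L$ candidates. So for $L\ge2$ the world is $(L,1)$-undoable.

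**The cost of opening a lock.** From any reachable state of either lock, an agent that knows $\sigma$ can return to position $0$, correct the dials if there are any, and advance correctly while setting each flag. Hence $r\le5\mu L$.

Until an exit action succeeds, all observations are independent of $\sigma$. Fix a deterministic agent, and consider its run when every exit attempt is reported as failed. Each such attempt would succeed for at most one secret. In the undirected lock, the invariant forces $\sigma$ to equal the current dial setting. In the classical lock, the agent has crossed each step forward since last setting that segment's flag. This forces $\sigma_i$ to equal the label of the latest forward crossing of step $i$.

So for uniformly random $\sigma$, the agent succeeds within $Q$ actions with probability at most $Q/n^{\mu L}$. By averaging, every randomized agent obeys the same bound on some secret. Success probability $1/2$ therefore requires $Q\ge n^{\mu L}/2$.

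For part 1, take $\mu=m-1$. Use the undirected lock with $L=t$ and $n=\Theta(\sqrt N)$ or, when $c\ge2$, the classical lock with $L=\lfloor c/2\rfloor$ and $n=\Theta(N)$. For parts 2 and 3, take $\mu=1$ and $n=2$, with $L=\Theta(\sqrt N)$ in the undirected lock and $L=\Theta(N)$ in the classical lock. Unused fluents pad each domain to size exactly $N$. □
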